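# Local Monotonicity and the P-Property in Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The derivative-free descent methods of Geiger and Kanzow and of Jiang for the nonlinear complementarity problem rest on monotonicity, whereas much of the theory of merit functions needs only a $P$-type property. We determine how far apart these assumptions are when the equations may be rescaled by weights that vary from point to point. The continuous $P_0$-functions on $\mathbb R^n$ turn out to be exactly the limits, uniformly on compact sets, of smooth maps whose Jacobian is positive definite after such a rescaling. For Cartesian $P_0$-functions, where variables and weights come in blocks, we find two exact thresholds. Every continuously differentiable one is such a limit if and only if at most two blocks have dimension greater than one. Every continuous one is a limit of smooth maps with pointwise block triangular Jacobians and positive definite diagonal blocks if and only if at most one block has dimension greater than one. As an application, every continuous $P_0$ complementarity problem is a limit of smooth problems on which a scaled derivative-free descent method converges globally.

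**Mathematics Subject Classifications (2020).** 90C33, 47H05, 26B10.

**Key words:** Nonlinear complementarity problem, $P_0$-function, Cartesian $P$-property, monotone function, diagonal scaling, descent method.

## 1. Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous. The nonlinear complementarity problem NCP$(F)$ asks for a point with
$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0 .$$
Its solutions are the zeros of the Fischer–Burmeister merit function
$$Q_F(x)=\sum_{i=1}^n\phi(x_i,F_i(x)),\qquad \phi(a,b)=\tfrac12\big(\sqrt{a^2+b^2}-a-b\big)^2 .$$
Let $\Phi_a$ and $\Phi_b$ be the vectors of partial derivatives of $\phi$ at the pairs $(x_i,F_i(x))$. It is known [9] that
$$(\Phi_a)_i(\Phi_b)_i\ge0\ \text{ for all } i,\qquad \Phi_a^T\Phi_b>0\ \text{ if } Q_F(x)>0. \tag{1}$$
Throughout, $\|\cdot\|$ is the Euclidean norm, $\nabla F$ is the Jacobian, and positive definite matrices need not be symmetric. Our starting point is the following summary of results of Geiger and Kanzow [9], Jiang and Qi [12], and Jiang [11].

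**PROPOSITION 1.** *Let $F$ be of class $C^1$.*

(i) *If $F$ is monotone or a uniform $P$-function, every stationary point of $Q_F$ solves NCP$(F)$.*

(ii) *If $F$ is monotone, $-\Phi_b$ is a descent direction for $Q_F$ away from the solutions. With the line search of [11], every accumulation point of the resulting iteration is a solution.*

In [11], monotonicity is assumed both for the descent method and for the stationarity results on nonsmooth $F$, while the uniform $P$-property suffices elsewhere. Fischer [7] carried the monotone theory further for locally Lipschitzian maps, and Tawhid [17] treated nonsmooth maps under conditions on generalized derivatives. We ask how much the $P$-property really adds to monotonicity.

We pose the question in the block setting used for games and for problems over product sets [6, Section 3.5]. Fix a decomposition $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_N}$ and write $x=(x_1,\dots,x_N)$. A block is *scalar* if $n_\nu=1$ and a *vector block* otherwise. Let $m$ be the number of vector blocks.

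The map $F$ is a *Cartesian $P_0$-function* if for all $x\ne y$ there is an index $\nu$ with
$$x_\nu\ne y_\nu,\qquad (x_\nu-y_\nu)^T(F_\nu(x)-F_\nu(y))\ge0 .$$
It is a *Cartesian $P$-function* if the inequality can be made strict. The same names apply to a matrix through its linear map. For $m=0$ these are the usual notions [13]. A *weight matrix* is a matrix $W=\operatorname{diag}(w_1I,\dots,w_NI)$ with all $w_\nu>0$.

Replacing $F$ by $WF$ is a change of units. It preserves the solutions and the $P$-properties, but not monotonicity. For the scaled direction $d=-W^{-1}\Phi_b$ one has
$$\nabla Q_F(x)^Td=-\Phi_a^TW^{-1}\Phi_b-d^TW\nabla F(x)\,d. \tag{2}$$
Thus the descent property only needs suitable units at the current point. This leads to the first of the following two notions.

**DEFINITION.** Let $G:\mathbb R^n\to\mathbb R^n$ be of class $C^1$.

* $G$ is *locally scaled monotone* if for each $x$ there is a weight matrix $W(x)$ such that $W(x)\nabla G(x)$ is positive definite.
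* $G$ is *locally triangular* if for each $x$ the blocks can be ordered so that $\nabla G(x)$ is block lower triangular with positive definite diagonal blocks.

The second property implies the first (Lemma 1). With constant weights, the first is Rosen's condition for games [15].

For a single matrix, the relation to the $P$-property is classical. With two blocks, every Cartesian $P$-matrix becomes positive definite after weighting; see [2, 18], and [4] for the analogous question in robust control. With three blocks this fails, even if they are scalar. For example,
$$\begin{pmatrix}1&3&0\\0&1&3\\3&0&1\end{pmatrix} \tag{3}$$
is a $P$-matrix with two eigenvalues of real part $-1/2$. No weighting makes it, or any nearby matrix, positive semidefinite.

Nonlinear approximation changes the picture. From now on, *limit* means limit uniformly on compact sets. Every limit of locally scaled monotone maps is a Cartesian $P_0$-function (Proposition 2). Our main results concern the converse. In both, the number of scalar blocks is irrelevant.

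**THEOREM 1.** *The following statements are equivalent.*

(i) *Every Cartesian $P_0$-function of class $C^1$ is a limit of locally scaled monotone maps.*

(ii) *Every linear Cartesian $P$-function is such a limit.*

(iii) $m\le2$.

**THEOREM 2.** *The following statements are equivalent.*

(i) *Every continuous Cartesian $P_0$-function is a limit of locally triangular maps of class $C^\infty$.*

(ii) *Every linear strongly monotone map is a limit of locally triangular maps.*

(iii) $m\le1$.

In particular, the linear map (3) is a limit of maps whose Jacobians have only positive real eigenvalues. More generally, a whole range of matrix classes becomes indistinguishable in the limit.

**COROLLARY.** *Let all blocks be scalar. Let $\mathcal K$ be a class of $P_0$-matrices that contains every triangular matrix with positive diagonal, together with its symmetric permutations. Then the limits of $C^1$ maps with all Jacobians in $\mathcal K$ are exactly the continuous $P_0$-functions.*

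This follows from Theorem 2, because a $C^1$ map with $P_0$ Jacobians is a $P_0$-function [13] and the $P_0$-property passes to limits. It applies to the $H$-matrices with positive diagonal and to the diagonally stable, $D$-stable, $P$- and sufficient matrices.

The usual approximation of a $P_0$-function is the regularization $F+\varepsilon I$ [5, 16]. It produces neither smoothness nor, as (3) shows, scaled monotonicity. In Section 2 we instead insert two interlaced staircase functions into the Yosida approximation. Section 3 proves the negative halves of the theorems, and Section 4 returns to the descent method.

Three ideas are borrowed from other areas. The calculus of variations shows that fine oscillations can enlarge a pointwise constraint on Jacobians and that minors restrict this effect [1, 14]. Linear relations among point evaluations, which separate sums of squares from nonnegative forms, go back to Hilbert and were developed by Blekherman [3]. The inequality used for two blocks is of the kind known as an entanglement witness [10].

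## 2. The Approximation Results

We use three classical facts.

* **Hadamard's theorem.** A proper local diffeomorphism from a connected open subset of $\mathbb R^k$ to $\mathbb R^k$ is a diffeomorphism onto $\mathbb R^k$.
* **The Gale–Nikaidô theorem** [8, 13]. A $C^1$ map on $\mathbb R^k$ whose Jacobians are $P$-matrices is a $P$-function, and hence injective.
* **Yuan's lemma** [18]. If the maximum of two quadratic forms is nonnegative everywhere, some convex combination of them is positive semidefinite.

Call a matrix $M$ *scalable* if $WM$ is positive definite for some weight matrix $W$. A scalable matrix is a $P$-matrix in both the Cartesian and the ordinary sense.

**LEMMA 1.** (i) *Suppose the blocks are collected into ordered groups, $M$ is lower triangular with respect to the groups, and the diagonal submatrix of each group is scalable. Then $M$ is scalable.*

(ii) *A Cartesian $P$-matrix with two blocks is scalable.*

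*Proof.* (i) Choose weights for each group and multiply those of group $j$ by $\theta^{2j}$. In the quadratic form $v^TWMv$, substitute $v_j=\theta^{-j}u_j$ for the variables of group $j$. The diagonal terms do not depend on $\theta$, and the term coupling groups $j>k$ carries the factor $\theta^{j-k}$. So the form is positive definite for small $\theta>0$.

(ii) By compactness, $\max_{\nu=1,2}v_\nu^T(Mv)_\nu\ge c\|v\|^2$ for some $c>0$. Apply Yuan's lemma to the forms $v_\nu^T(Mv)_\nu-c\|v\|^2$. It gives a positive definite convex combination of the forms $v_\nu^T(Mv)_\nu$. A small perturbation makes both coefficients positive. □

For $R>1$, let $C=\{z:\|z_\nu\|<R+1\text{ for all }\nu\}$. Choose a convex $C^\infty$ function $\chi$ on $[0,R+1)$ that vanishes on $[0,R]$ and tends to $+\infty$ at $R+1$. Let $B$ be the gradient of $\sum_\nu\chi(\|z_\nu\|)$ on $C$.

The map $B$ acts on each block separately and monotonically. It vanishes when $\|z\|\le R$, and $\|B(z)\|\to\infty$ at the boundary of $C$. By Hadamard's theorem, $I+B$ is a diffeomorphism of $C$ onto $\mathbb R^n$.

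**PROPOSITION 2.** *For any block structure, a limit of locally scaled monotone maps is a Cartesian $P_0$-function.*

*Proof.* The Cartesian $P_0$-property passes to limits, since for fixed $x\ne y$ some index works infinitely often. It therefore suffices to treat a locally scaled monotone map $G$.

Suppose the property fails at $x\neq y$. Freezing the blocks with $x_\nu=y_\nu$ and deleting the corresponding components of $G$, we may assume that $u=x-y$ and $g=G(y)-G(x)$ satisfy $u_\nu^Tg_\nu>0$ for every $\nu$. The matrices
$$D_\nu=I-\frac{u_\nu u_\nu^T}{\|u_\nu\|^2}+\frac{g_\nu g_\nu^T}{u_\nu^Tg_\nu}$$
are positive definite, and $D_\nu u_\nu=g_\nu$. Take $R>\max(1,\|x\|,\|y\|)$. The map $G+\operatorname{diag}(D_\nu)+B$ is proper on $C$ and has scalable, hence nonsingular, Jacobians. Yet it takes the same value at $x$ and $y$. This contradicts Hadamard's theorem. □

We now describe the construction. Let $F$ be a continuous Cartesian $P_0$-function. Fix $R>1$ and $\varepsilon\in(0,1)$, and put $\eta=\varepsilon^2$. Choose nondecreasing $C^\infty$ functions $s_0,r_0:\mathbb R\to\mathbb R$ that fix every point of $\eta\mathbb Z$ and satisfy
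$$
\begin{aligned}
s_0'(t)&=0 &&\text{if } \operatorname{dist}(t,\eta\mathbb Z)\ge\eta^2/8,\\
r_0'(t)&=0 &&\text{if } \operatorname{dist}(t,\eta\mathbb Z)\le\eta^2/4,\\
r_0'(t)&\le1+\eta &&\text{for all } t.
\end{aligned}
$$
This is possible because $(1+\eta)(1-\eta/2)>1$. Both functions differ from the identity by at most $\eta$, and each is flat wherever the other rises.

Let $s,r:\mathbb R^n\to\mathbb R^n$ apply $s_0$ and $r_0$, respectively, to each scalar block and leave the vector blocks unchanged. Put $H=\varepsilon F\circ s$.

The map $H$ is a Cartesian $P_0$-function. Indeed, if $s(x)=s(y)$, any index with $x_\nu\ne y_\nu$ works. Otherwise take the index supplied by $F$ for the pair $s(x),s(y)$. For that index, $s_\nu(x)-s_\nu(y)$ is a positive multiple of $x_\nu-y_\nu$.

**LEMMA 2.** *For every $x\in\mathbb R^n$, the equation*
$$z+B(z)+H(z)=x \tag{4}$$
*has a unique solution $Z(x)\in C$. The map $Z$ is uniformly continuous on $\mathbb R^n$, and it is $C^1$ if $F$ is.*

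*Proof.* Brouwer's theorem, applied to $z\mapsto(I+B)^{-1}(x-H(z))$ on $\overline C$, gives a solution.

Let $z^k,\tilde z^k$ solve (4) with right-hand sides $x^k,\tilde x^k$, where $x^k-\tilde x^k\to0$. Pass to any subsequence along which $z^k\to p$ and $\tilde z^k\to q$. Subtract the two equations, multiply block $\nu$ by $z^k_\nu-\tilde z^k_\nu$, and drop the nonnegative term coming from $B$. In the limit,
$$\|p_\nu-q_\nu\|^2+(p_\nu-q_\nu)^T(H_\nu(p)-H_\nu(q))\le0\quad\text{for all }\nu .$$
The Cartesian $P_0$-property forces $p=q$. Since $C$ is bounded, this proves both uniqueness and uniform continuity.

If $F$ is $C^1$, difference quotients show that $\nabla H$ is a Cartesian $P_0$-matrix. Then $I+\nabla B+\nabla H$ is a Cartesian $P$-matrix and so is nonsingular. The inverse function theorem applies. □

Define
$$E(x)=\frac1\varepsilon\Big[(1+2\eta)x-r(Z(x))\Big],\qquad \gamma=\frac{1+2\eta}{\varepsilon}. \tag{5}$$
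Then $E$ is uniformly continuous and $E-\gamma I$ is bounded. Let $S(x)$ be the set of scalar blocks $i$ with
$$\operatorname{dist}(Z_i(x),\eta\mathbb Z)\le3\eta^2/16,$$
and let $T(x)$ be the set of the remaining scalar blocks.

**LEMMA 3.** (i) *For fixed $R$, $E\to F$ uniformly on $\{\|x\|\le R-1\}$ as $\varepsilon\to0$.*

(ii) *For all $x\ne y$ there is an index $\nu$ with $x_\nu\ne y_\nu$ and*
$$(x_\nu-y_\nu)^T(E_\nu(x)-E_\nu(y))\ge\varepsilon\|x_\nu-y_\nu\|^2 .$$

(iii) *There is $\delta>0$ such that, for every $\bar x$, the following hold on the cube $U=\{\|x-\bar x\|_\infty<2\delta\}$. For $i\in S(\bar x)$, the function $E_i(x)-\gamma x_i$ is constant. For $j\in T(\bar x)$, no component $E_\nu$ with $\nu\ne j$ depends on $x_j$.*

*Proof.* (i) Let $\mu$ bound $\|F\|$ on $\{z:\|z_\nu\|\le R+2\text{ for all }\nu\}$, and assume $\varepsilon\mu\le1$. For $\|x\|\le R-1$ and $z=Z(x)$ we have $\|x-H(z)\|\le R$. As $(I+B)^{-1}$ is the identity on that ball, $z=x-H(z)$. Hence
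$$E(x)=2\varepsilon x+F(s(z))+\frac{z-r(z)}{\varepsilon}.$$
Here $\|z-r(z)\|\le\sqrt n\,\varepsilon^2$ and $\|s(z)-x\|\le\sqrt n\,\varepsilon^2+\varepsilon\mu$. The claim follows from the uniform continuity of $F$ on compact sets.

(ii) Put $d=x-y$ and $u=Z(x)-Z(y)$, which is nonzero by (4). Choose $\nu$ from the Cartesian $P_0$-property of $H$ at $Z(x),Z(y)$. By (4),
$$u_\nu^Td_\nu\ge\|u_\nu\|^2>0 .$$
Thus $d_\nu\ne0$ and $\|u_\nu\|\le\|d_\nu\|$. Each block of $r$ is Lipschitzian with constant $1+\eta$. So the left side in (ii) is at least $\varepsilon^{-1}[(1+2\eta)-(1+\eta)]\|d_\nu\|^2=\varepsilon\|d_\nu\|^2$.

(iii) By Lemma 2, choose $\delta$ independent of $\bar x$ so that $\|Z(x)-Z(\bar x)\|<\eta^2/16$ on $U$. For $i\in S(\bar x)$, the value $Z_i(x)$ then stays in an interval on which $r_0$ is constant. This is the first assertion.

For $j\in T(\bar x)$ and $x\in U$, the function $s_0$ is constant near $Z_j(x)$. A small change of $z_j$ alone therefore leaves $H(z)$ unchanged. It alters only component $j$ of the left side of (4), and does so continuously and strictly increasingly. By uniqueness, a small change of $x_j$ alters only $Z_j$. So for $\nu\ne j$, the map $Z_\nu$ is locally constant, hence constant, on every segment in $U$ parallel to the $x_j$-axis. The second assertion follows from (5). □

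**PROPOSITION 3.** *Let $F$ be a continuous Cartesian $P_0$-function.*

(i) *If $m\le1$, then $F$ is a limit of locally triangular maps of class $C^\infty$.*

(ii) *If $m=2$ and $F$ is $C^1$, then $F$ is a limit of locally scaled monotone maps.*

*Proof.* (i) Let $G$ be the convolution of $E$ with a $C^\infty$ probability density supported in a ball about the origin of radius less than $\delta$. Since $E$ is uniformly continuous, we can choose the radius so that $\|G-E\|\le\varepsilon$ everywhere.

Both properties in Lemma 3(iii) pass to $G$ on the cube $\{\|x-\bar x\|_\infty<\delta\}$. Consequently, for every $x$ and all $\mu\ne\nu$,
$$\frac{\partial G_\mu}{\partial x_\nu}(x)=0\qquad\text{if }\mu\in S(x)\text{ or }\nu\in T(x). \tag{6}$$
List first the blocks of $S(x)$, then the vector block if there is one, and then the blocks of $T(x)$. By (6), $\nabla G(x)$ is block lower triangular in this order.

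Apply Lemma 3(ii) to points that differ in one block only. It shows that each $E_\nu$ is strongly monotone in $x_\nu$ with modulus $\varepsilon$. Convolution preserves this, so the diagonal blocks of $\nabla G(x)$ are positive definite with modulus $\varepsilon$. Thus $G$ is locally triangular.

(ii) Take $G=E$, which is $C^1$ by Lemma 2. Again (6) holds, so $\nabla G(x)$ is lower triangular with respect to three groups: $S(x)$, the pair of vector blocks, and $T(x)$.

By Lemma 3(ii) and difference quotients, $\nabla G(x)$ is a Cartesian $P$-matrix. So are its principal block submatrices. The submatrices of the first and third groups are therefore diagonal with positive entries, and that of the second group is scalable by Lemma 1(ii). By Lemma 1(i), $\nabla G(x)$ is scalable.

In both cases, Lemma 3(i) gives the required sequence on letting $R\to\infty$ and choosing $\varepsilon$ small enough for each $R$. □

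## 3. The Impossibility Results

Suppose that blocks $1,\dots,k$ are vector blocks. Identify $\mathbb R^2$ with the first two coordinates of each. For an $n\times n$ matrix $M$ and $e_1,\dots,e_k\in\mathbb R^2$, put
$$D_M(e_1,\dots,e_k)=\det\big[e_\mu^TM_{\mu\nu}e_\nu\big]_{\mu,\nu=1}^k .$$
Uniform convergence gives no bound on Jacobians. Nevertheless the averages of these determinants converge.

**LEMMA 4.** *Let $M$ be a Cartesian $P$-matrix, and let $x\mapsto Mx$ be the limit of locally scaled monotone maps $G^j$. Let $\Omega$ be the closed unit ball. Then, for all nonzero $e_1,\dots,e_k$,*
$$\frac1{\operatorname{vol}\Omega}\int_\Omega D_{\nabla G^j(x)}(e_1,\dots,e_k)\,dx\longrightarrow D_M(e_1,\dots,e_k).$$

*Proof.* Define $J:\mathbb R^k\to\mathbb R^n$ by $Ju=(u_1e_1,\dots,u_ke_k,0,\dots,0)$. For $y$ orthogonal to the range of $J$ with $\|y\|<1$, put
$$\Omega_y=\{u:y+Ju\in\Omega\},\qquad g^j(u)=J^TG^j(y+Ju),\qquad g(u)=J^TM(y+Ju).$$
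The Jacobians of $g^j$ and $g$ are $P$-matrices. Hence $g$ is an affine bijection, and $g^j$ is injective by the Gale–Nikaidô theorem. The change of variables formula gives
$$\int_{\Omega_y}D_{\nabla G^j(y+Ju)}(e_1,\dots,e_k)\,du=\operatorname{vol}g^j(\Omega_y).$$

For large $j$, the set $g^j(\Omega_y)$ lies in any prescribed neighborhood of the ellipsoid $g(\Omega_y)$. It also contains any prescribed compact subset of the interior of that ellipsoid. Indeed, for $w$ in such a subset, the map $u\mapsto g^{-1}(w+g(u)-g^j(u))$ sends $\Omega_y$ into itself, and a fixed point solves $g^j(u)=w$. Therefore
$$\operatorname{vol}g^j(\Omega_y)\to\operatorname{vol}g(\Omega_y)=D_M(e_1,\dots,e_k)\operatorname{vol}\Omega_y .$$
These volumes are bounded uniformly in $j$ and $y$. Fubini's theorem and dominated convergence finish the proof. □

So if all the Jacobians of the $G^j$ satisfy a fixed non-strict linear inequality among finitely many of these determinants, then $M$ satisfies it too. We give one such inequality for two vector blocks and one for three.

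**PROPOSITION 4.** *If $m\ge2$, some linear strongly monotone map is not a limit of locally triangular maps.*

*Proof.* Take $k=2$, and let $v_1,v_2,v_3\in\mathbb R^2$ be unit vectors at mutual angles $2\pi/3$. For a positive semidefinite $2\times2$ matrix $A$, the numbers $a_i=v_i^TAv_i$ satisfy
$$\Big(\sum_i a_i^2\Big)^{1/2}\le\frac1{\sqrt2}\sum_i a_i .$$
For $A=ww^T$ with $\|w\|=1$ this is an equality, since $\sum a_i=3/2$ and $\sum a_i^2=9/8$. The general case follows by decomposing the symmetric part of $A$ and using the triangle inequality.

Let $M$ be a Jacobian of a locally triangular map. Then $M_{12}=0$ or $M_{21}=0$, so $D_M(e_1,e_2)=(e_1^TM_{11}e_1)(e_2^TM_{22}e_2)$. By the Cauchy–Schwarz inequality, $\sum_iD_M(v_i,v_i)\le\frac12\sum_{i,j}D_M(v_i,v_j)$. Equivalently,
$$\sum_iD_M(v_i,v_i)\le\sum_{i\ne j}D_M(v_i,v_j). \tag{7}$$

Now let $M=\frac12I+K$, where $K$ equals $\left(\begin{smallmatrix}0&I_2\\-I_2&0\end{smallmatrix}\right)$ on the four chosen coordinates and is zero elsewhere. This matrix is positive definite, and $D_M(v_i,v_j)=\frac14+(v_i^Tv_j)^2$. The left side of (7) is $15/4$ and the right side is $3$. By Lemmas 1(i) and 4, $x\mapsto Mx$ is not a limit of locally triangular maps. □

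**LEMMA 5.** *Let $k=3$ and let $M$ be scalable. For all $u_1,u_2,u_3\in\mathbb R^2$,*
$$D_M(u_1,u_2,u_3)\le5\sum_{\pi\ne\mathrm{id}}D_M(u_{\pi(1)},u_{\pi(2)},u_{\pi(3)}), \tag{8}$$
*where $\pi$ runs over the permutations of $\{1,2,3\}$.*

*Proof.* Since $D_{WM}=w_1w_2w_3D_M$, we may assume that $M$ is positive definite. Write $M=LL^T+K$ with $K$ skew-symmetric.

For a symmetric $3\times3$ matrix $A'$ and a skew-symmetric one $K'$, expansion of the determinant gives
$$\det(A'+K')=\det A'+\xi^TA'\xi,\qquad \xi=(K'_{23},K'_{31},K'_{12})^T. \tag{9}$$
With $J$ as in Lemma 4, apply this to $K'=J^TKJ$ and $A'=L'L'^T$, where $L'=J^TL$.

Row $\nu$ of $L'$ is linear in $e_\nu$, and $\xi_\nu$ is bilinear in the other two vectors. Hence each $3\times3$ minor of $L'$ and each entry of $L'^T\xi$ is trilinear in $(e_1,e_2,e_3)$. By (9) and the Cauchy–Binet formula, $D_M$ is a sum of squares of trilinear forms.

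Every trilinear form $f$ on $\mathbb R^2$ satisfies
$$\sum_\pi\operatorname{sgn}(\pi)\,f(u_{\pi(1)},u_{\pi(2)},u_{\pi(3)})=0,$$
because the left side is an alternating trilinear form on a two-dimensional space. By the Cauchy–Schwarz inequality, $f^2$ satisfies the inequality (8). Summing over the squares gives (8) for $D_M$. □

The Cartesian $P$-property makes $D_M$ nonnegative. We now show that it does not make $D_M$ a sum of squares.

**PROPOSITION 5.** *If $m\ge3$, some linear Cartesian $P$-function is not a limit of locally scaled monotone maps.*

*Proof.* By Lemmas 4 and 5, it suffices to find a Cartesian $P$-matrix that violates (8) at nonzero vectors $u_1,u_2,u_3$. We construct it on $(\mathbb R^2)^3$. Extending it by the identity on the remaining coordinates preserves both the Cartesian $P$-property and $D_M$.

Define a skew-symmetric matrix $K$ by
$$Kx=(x_2-x_3,\ x_3-x_1,\ x_1-x_2).$$
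Introduce coordinates $z_\nu=(p_\nu,q_\nu)\in\mathbb R^2$ through the invertible substitution
$$x_1=z_2+z_3,\qquad x_2=z_3+z_1,\qquad x_3=z_1+z_2 .$$
The three products $x_\nu^T(Kx)_\nu$ are then
$$\|z_3\|^2-\|z_2\|^2,\qquad\|z_1\|^2-\|z_3\|^2,\qquad\|z_2\|^2-\|z_1\|^2. \tag{10}$$
Consider the quadratic forms
$$
\begin{aligned}
h_0&=\tfrac1{20}\|z_1\|^2+q_3(q_3+p_2),\\
h_1&=(p_1+p_2+p_3)^2+\|z_1\|^2+p_1p_2+p_2p_3+p_3p_1 .
\end{aligned}
$$
On the torus $\|z_1\|=\|z_2\|=\|z_3\|=1$ we have
$$h_1=(p_1+p_2+p_3)^2+\tfrac12\prod_\nu(1+p_\nu)+\tfrac12\prod_\nu(1-p_\nu)\ge0 .$$
Equality holds exactly when $(p_1,p_2,p_3)$ is a permutation of $(-1,1,0)$. So, up to an overall sign, the zeros of $h_1$ on the torus are the six block permutations of
$$z^*=\big((-1,0),\ (1,0),\ (0,1)\big).$$
The form $h_0$ equals $41/20$ at $z^*$ and $1/20$ at the other five points. By compactness, $h_0+\lambda h_1$ is positive on the whole torus for some large $\lambda$. Let $A$ be the symmetric matrix with $x^TAx=h_0+\lambda h_1$, and put
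$$M=K+tA,\qquad t>0 .$$

We claim that $M$ is a Cartesian $P$-matrix for all small $t$. Otherwise there are $t_j\downarrow0$ and unit vectors $x^j\to x$ such that all three block products of $K+t_jA$ at $x^j$ are nonpositive. Adding them gives $(x^j)^TAx^j\le0$, so $x^TAx\le0$. In the limit the three numbers (10) are nonpositive, and since their sum is zero they all vanish. Thus $z$ is a positive multiple of a point of the torus, and $x^TAx>0$. This contradiction proves the claim.

By (9),
$$D_M(e_1,e_2,e_3)=t\,x(e)^TA\,x(e)+O(t^3),$$
where
$$x(e)=\big((e_2^Te_3)e_1,\ (e_3^Te_1)e_2,\ (e_1^Te_2)e_3\big).$$
Take $u_1=(1,1)$, $u_2=(-1,1)$ and $u_3=(0,1)$. Then $x(u_1,u_2,u_3)=(u_1,u_2,0)$, whose $z$-coordinates are $z^*$. Permuting the $u_i$ permutes the blocks of $x$, and hence those of $z$, in the same way.

The left side of (8) is therefore $\frac{41}{20}t+O(t^3)$, and the right side is $\frac{25}{20}t+O(t^3)$. So (8) fails for small $t$. □

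*Proof of Theorems 1 and 2.* In each theorem, (i) plainly implies (ii). Propositions 5 and 4, respectively, show that (ii) implies (iii). Proposition 3, together with Lemma 1(i), shows that (iii) implies (i). □

REMARK. The counterexamples violate (7) and (8) strictly, so all nearby matrices are counterexamples too. By Theorem 2, the $C^1$ assumption in Theorem 1(i) can be weakened to continuity when $m\le1$. We do not know whether this is so when $m=2$.

## 4. The Convergence of a Scaled Descent Method

In this section all blocks are scalar.

By (1) and (2), $-W^{-1}\Phi_b$ is a descent direction at every non-solution $x$ where $W\nabla F(x)$ is positive semidefinite. No weaker condition on the Jacobian alone would do. To see this, let $v^TWMv<0$. Take $x=(t,\dots,t)$ and the affine map with matrix $M$ and value $-Wv$ at $x$. As $t\to\infty$, we have $\Phi_a\to0$ and $\Phi_b\to-Wv$, so the expression (2) tends to $-v^TWMv>0$.

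Now let $F$ be any continuous $P_0$-function, and let $G$ be one of the maps built in the proof of Proposition 3(i). The map $G-\gamma I$ is the convolution of a bounded function with a smooth compactly supported kernel, up to a constant. So it is bounded, and $\|\nabla G\|\le\Lambda$ for some constant $\Lambda$. Put $\omega=1+\Lambda^2/\varepsilon^2$ and define
$$W(x)=\operatorname{diag}(w_i(x)),\qquad w_i(x)=\begin{cases}\omega,&i\in S(x),\\1,&i\in T(x).\end{cases}$$
The diagonal entries of $\nabla G$ are at least $\varepsilon$. Writing $S=S(x)$ and $T=T(x)$, we obtain from (6)
$$v^TW(x)\nabla G(x)v\ge\omega\varepsilon\|v_S\|^2+\varepsilon\|v_T\|^2-\Lambda\|v_S\|\|v_T\|\ge0. \tag{11}$$
The weights are read off from $Z(x)$, so no Jacobian has to be evaluated. The following is Jiang's algorithm [11] with these weights. The vectors $\Phi_a,\Phi_b$ now refer to $G$.

**ALGORITHM 1.**

*Step 1.* Choose $x^0\in\mathbb R^n$ and $\sigma,\beta\in(0,1)$. Put $k=0$.

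*Step 2.* Stop if $Q_G(x^k)=0$. Otherwise put $d^k=-W(x^k)^{-1}\Phi_b(x^k)$.

*Step 3.* Let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ with
$$Q_G(x^k+td^k)\le(1-\sigma t^2)\,Q_G(x^k).$$

*Step 4.* Put $x^{k+1}=x^k+t_kd^k$, increase $k$ by one and return to Step 2.

**PROPOSITION 6.** *Let $F$ be a continuous $P_0$-function, and let $G^j\to F$ be the sequence constructed in Proposition 3(i).*

(i) *For each $j$ and each starting point, Algorithm 1 applied to $G^j$ is well defined. It stops at, or converges to, the unique solution $\bar x^j$ of NCP$(G^j)$.*

(ii) *If the solution set of NCP$(F)$ is nonempty and bounded, the distance from $\bar x^j$ to this set tends to zero.*

*Proof.* (i) Write $G=G^j$. By (1), (2) and (11), the direction $d=-W(x)^{-1}\Phi_b$ satisfies
$$\nabla Q_G(x)^Td\le-\omega^{-1}\Phi_a^T\Phi_b<0\qquad\text{if }Q_G(x)>0. \tag{12}$$
So Step 3 is well defined. The level sets of $Q_G$ are compact, because $G-\gamma I$ is bounded, $\phi$ is positively homogeneous of degree two, and $\phi(1,\gamma)$ and $\phi(-1,-\gamma)$ are positive.

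Suppose that $Q_G(x^k)\downarrow q>0$. On the compact set $\{q\le Q_G\le Q_G(x^0)\}$, the directions are bounded and the slope in (12) is at most some $-c<0$. Since $\nabla Q_G$ is uniformly continuous on bounded sets, there is $t_0>0$ with
$$Q_G(x^k+td^k)\le Q_G(x^k)-ct/2\qquad\text{for all }k\text{ and }0\le t\le t_0 .$$
The steps $t_k$ are therefore bounded away from zero. Step 3 then forces $Q_G(x^k)\to0$, a contradiction.

Thus the iterates are bounded and all their accumulation points solve NCP$(G)$. By the Gale–Nikaidô theorem, $G$ is a $P$-function, so NCP$(G)$ has at most one solution. The whole sequence converges to it.

(ii) Let $U$ be a bounded open neighborhood of the solution set of NCP$(F)$. Then $Q_F$ vanishes somewhere in $U$ and has a positive minimum on $\partial U$. Since $Q_{G^j}\to Q_F$ uniformly on $\overline U$, the function $Q_{G^j}$ has a local minimizer in $U$ for large $j$. By (12), this minimizer solves NCP$(G^j)$, so it equals $\bar x^j$. □

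REMARK. Proposition 6 carries no complexity claim. Evaluating $G$ requires solving (4) and computing a convolution, which may be expensive.
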